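\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}

\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\pr}{\operatorname{price}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{\Large Minimum Entropy Matroid Intersection\\ (and a Sharp Threshold for Bipartite Perfect Matchings)}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given two matroids of rank $r$ on a colored ground set, we seek a common base whose color distribution has minimum entropy. This problem contains minimum entropy set cover and minimum entropy spanning tree, which can be approximated within an additive constant.

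We show that, unless $\mathrm{P}=\mathrm{NP}$, the best additive error achievable in polynomial time for two matroids is $\Theta(\log\log r)$. The algorithm is deterministic and works for arbitrary matroids given by independence oracles. For bipartite perfect matchings we also find the leading constant: a randomized polynomial-time algorithm has expected error $\log_2\log_2 r+O(1)$, while error $(1-\eps)\log_2\log_2 r$ is NP-hard to achieve for every fixed $\eps>0$.

The general algorithm follows from a bicriteria theorem about buying the elements of a common base in bundles. That theorem also applies to labeled matching problems with outliers and to worst-case fairness of cost allocations.
\end{abstract}

\section{Introduction}

A maximum likelihood explanation of data is often a combinatorial structure whose distribution of types has the least entropy. This observation led Halperin and Karp \cite{HK} to the minimum entropy set cover problem. Cardinal, Fiorini and Joret \cite{CFJ} proved that the greedy algorithm solves it within $\log_2 e$ bits and that no smaller constant is possible unless $\mathrm{P}=\mathrm{NP}$. Constant additive errors are also known for orientations (see the survey \cite{CFJsurvey}) and for couplings of distributions \cite{CGV}, where there is now an approximation scheme \cite{Wang}.

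Bonchi\c{s} and Istrate \cite{BI} placed covering problems of this kind in the setting of polymatroids. They gave the bound $\log_2 e$ for spanning trees, connected the subject to fairness in cooperative games, and asked for tight results on entropy minimization over matroids. We take up this question for the intersection of two matroids, the standard framework for bipartite matchings, arborescences and spanning trees with quotas. (Their conjecture about the greedy algorithm on a single polymatroid is a separate matter, which we do not treat.)

With two matroids a partial solution need not extend to a full one, and repairing it can destroy everything that was chosen. Every common base of matroids of rank $r$ has entropy at most $\log_2 r$, and we know of no earlier guarantee of $o(\log r)$, even for bipartite perfect matchings. We prove the following.
\begin{itemize}
\item For any two matroids with a common base, a deterministic polynomial-time algorithm finds a common base with entropy within $O(\log\log r)$ of the minimum (Theorem~\ref{thm:mecb}).
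\item For bipartite perfect matchings, a randomized polynomial-time algorithm has expected error $\log_2\log_2 r+O(1)$ (Theorem~\ref{thm:mepm}).
\item For every fixed $\eps>0$, error $(1-\eps)\log_2\log_2 r$ is NP-hard to achieve, already for perfect matchings in simple bipartite graphs (Theorem~\ref{thm:hard}).
\end{itemize}

The first statement follows from our main result, Theorem~\ref{thm:main}, which does not mention entropy. Elements are sold in bundles, and we want a common base that consists as far as possible of elements we have bought. By overspending a budget by a factor $((\log r)/\eps)^{O(1)}$, we come within $\eps r$ elements of the best solution for that budget. The output is an exact common base.

Several related problems have been studied. Monnot \cite{Mon05,Mon08} showed that the \emph{number} of colors in a bipartite perfect matching is hard to approximate. Berstein, Lee, Onn and Weismantel \cite{BLOW} optimize arbitrary functions of a fixed number of unary-encoded linear criteria over common bases of vectorial matroids; here the number of colors is unbounded. Chekuri, Rohwedder, Singer, Vondr\'ak and Zenklusen \cite{CRSVZ} maximize monotone submodular functions over common bases. Such objectives favor spreading a solution over many colors, while ours favors concentrating it.

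Our algorithm averages a few approximate exchanges with the current base, so that the two matroids nearly agree on which elements leave. A small disagreement can be repaired cheaply unless it crosses a sparse cut. We therefore partition the base along sparse cuts, as in expander decompositions \cite{KVV}, and require the disagreement to sum to zero on each part. The heart of the proof is a splitting lemma showing that these equations cost little. It draws on two ideas from circuit complexity: Razborov's bound on submodular complexity measures \cite{Raz}, and Berkowitz's way of eliminating negations on a slice \cite{Ber}. The algorithm for matchings uses sampling and matrix concentration, as in spectral sparsification \cite{SS}. The hardness proof combines the many-prover agreement argument of Feige \cite{Fei} with a gadget built on a discrete torus.

The paper is organized as follows. Section~\ref{sec:prelim} collects standard facts. Section~\ref{sec:problems} defines the problems and states the lower bound, which is proved in the Appendix. Section~\ref{sec:moves} describes the exchanges and proves the splitting lemma. Section~\ref{sec:main} contains the main result, and Section~\ref{sec:apps} applies it to entropy. Section~\ref{sec:matching} gives the sharp bound for matchings and can be read right after Section~\ref{sec:problems}. Section~\ref{sec:games} deals with fairness.

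\section{Preliminaries}\label{sec:prelim}

We write $\log$ for $\log_2$. For a vector $y$ and a set $S$ we put $y(S)=\sum_{e\in S}y(e)$. The following facts about matroids can be found in \cite{Sch}.

Let $N$ be a matroid with rank function $\rk_N$, and let $\rk_N(S\mid S')=\rk_N(S\cup S')-\rk_N(S')$. Given a linear order $\prec$, the \emph{greedy base} $\Gr_\prec(N)$ consists of the elements not spanned by their predecessors. It has maximum weight when $\prec$ lists the elements by non-increasing weight. Every maximum weight base arises in this way, by breaking ties in its favor. A base that no single exchange improves has maximum weight. If $\widehat N(y)$ denotes the maximum $y$-weight of a base, then for every base $X$,
\begin{equation}\label{eq:layers}
\widehat N(y)-y(X)=\int_{-\infty}^{\infty}\bigl(\rk_N(\{y>\xi\})-|X\cap\{y>\xi\}|\bigr)\,d\xi .
\end{equation}
A matroid $N'$ on the same ground set is a \emph{quotient} of $N$ if $\rk_{N'}(e\mid S)\le \rk_N(e\mid S)$ for all $e$ and $S$. In that case $\Gr_\prec(N')\subseteq\Gr_\prec(N)$ for every order.

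Let $P(N)$ be the convex hull of the incidence vectors of the bases. Let $M_1,M_2$ be matroids of rank $r$ on the same ground set, with rank functions $\rk_1,\rk_2$. By Edmonds' theorem, $P(M_1)\cap P(M_2)$ is the convex hull of the common bases. Since base polytopes of submodular functions add, the Minkowski difference $P(M_1)-P(M_2)=\{x_1-x_2:x_i\in P(M_i)\}$ consists of the vectors $d$ of total sum $0$ with
\begin{equation}\label{eq:kappa}
d(F)\le\kappa(F):=\rk_1(F)+\rk_2(\overline F)-r\qquad\text{for all sets }F .
\end{equation}
The function $\kappa$ is submodular, and it is nonnegative if there is a common base.

The \emph{atoms} of a family $\cF$ of sets are the classes of elements that belong to exactly the same members of $\cF$. Families may have repeated members.

We use the multiplicative weights algorithm in the following form \cite[Theorem 2.1]{AHK}. There are $n$ experts. In each of $T$ steps the algorithm deterministically chooses a distribution on them and then sees their costs, which lie in $[-1,1]$. With parameter $\eta\le1/2$, its average expected cost exceeds the average cost of any one expert by at most $\eta+(\ln n)/(\eta T)$.

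\section{Entropy minimization with two matroid restrictions}\label{sec:problems}

Let $\chi:E\to C$ be a coloring. For a set $B\subseteq E$ of size $r$, let $n_c(B)$ be the number of its elements of color $c$, and put
\[
\Ent(B)=\sum_{c:\,n_c(B)>0}\frac{n_c(B)}{r}\log\frac{r}{n_c(B)} .
\]
Throughout the paper $r\ge2$ and $\ell=\lceil\log r\rceil$.

\begin{definition}\textbf{[MIN-ENTROPY COMMON BASE] (MECB):}
\begin{enumerate}
\item\noindent{[GIVEN:]} Matroids $M_1,M_2$ of rank $r$ on $E$ that have a common base, specified by independence oracles, and a coloring $\chi$ of $E$.
\item\noindent{[SOLUTIONS:]} Common bases $B$.
\item\noindent{[OBJECTIVE:]} Minimize $\Ent(B)$.
\end{enumerate}
The special case in which the solutions are the perfect matchings of an edge-colored bipartite graph with $r$ vertices on each side is \textbf{MIN-ENTROPY PERFECT MATCHING (MEPM)}.
\end{definition}

Minimum entropy set cover is the case where $M_1=M_2$ is the partition matroid that chooses one incident set for each point, the colors being the sets. The spanning tree problem of \cite{BI} is the case where $M_1=M_2$ is a cycle matroid with two parallel copies of each edge, colored by its two endpoints.

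\subsection{Computational intractability}

\begin{theorem}\label{thm:hard}
For every fixed $\eps>0$ it is NP-hard to approximate MEPM within additive error $(1-\eps)\log\log r$, even in simple bipartite graphs.
\end{theorem}

The proof is in the Appendix.

\subsection{Levels and bundles}

Both of our algorithms assign to each color $c$ an integer \emph{level} $h_c\ge0$ and then compute a maximum weight solution. Put
\[
h(B)=\sum_{e\in B}h_{\chi(e)},\qquad Z_h(B)=\sum_{c:\,n_c(B)>0}2^{h_c}.
\]

\begin{lemma}\label{lem:levels}
Let $|B|=r$.
\begin{enumerate}
\item[(a)] For all levels $h$ we have $\Ent(B)\le\log Z_h(B)-h(B)/r$.
\item[(b)] If $h_c=\lfloor\log n_c(B)\rfloor$ for the colors occurring in $B$, then $Z_h(B)\le r$ and $h(B)/r\ge\log r-\Ent(B)-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Gibbs' inequality for the distributions $n_c(B)/r$ and $2^{h_c}/Z_h(B)$. Part (b) follows from $n_c(B)/2\le2^{h_c}\le n_c(B)$.
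\end{proof}

We may thus think of level $h$ for a color as an item for sale at price $2^h$. This suggests a more general problem.

\begin{definition}\textbf{[BUNDLED COMMON BASE] (BCB):}
\begin{enumerate}
\item\noindent{[GIVEN:]} Matroids $M_1,M_2$ as in MECB, a budget $b>0$, and a list of \emph{bundles}. A bundle $a$ has a price $\pr(a)>0$ and a weight vector $w_a\in[0,1]^E$. All numbers are rational.
\item\noindent{[SOLUTIONS:]} Sets $A$ of bundles of total price $\pr(A)\le b$.
\item\noindent{[OBJECTIVE:]} Put $w_A(e)=\max_{a\in A}w_a(e)$, with $w_\emptyset=0$. Maximize
\[
\val(A)=\max\{w_A(B):B\text{ is a common base}\}.
\]
The optimum is denoted by $\OPT$.
\end{enumerate}
\end{definition}

\section{Moves and a splitting lemma}\label{sec:moves}

\subsection{Moves}

Fix a set $A$ of bundles, put $w=w_A$, and take a common base of maximum $w$-weight. Add to both matroids a parallel copy of each element of this base, with the same weight. In this section and the next, $B$ denotes the set of copies, and $M_1$, $M_2$, $\kappa$ refer to the enlarged ground set $B\cup E$. Thus $B$ is a common base disjoint from $E$, and $w(B)=\val(A)$.

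\begin{definition}
A \emph{move} is a pair $x=(x_1,x_2)\in P(M_1)\times P(M_2)$ with $x_1=x_2$ on $E$. Its \emph{defect} is $d_x=x_1-x_2$, a vector supported on $B$. For $u\in\R^E$ and $q\in\R^B$, put
\[
\Phi(x;u,q)=\sum_{e\in E}u(e)x_1(e)-\sum_{e\in B}w(e)\bigl(1-x_1(e)\bigr)+\langle q,d_x\rangle .
\]
Given a family $\cF$ of subsets of $B\cup E$, the nonempty intersections of its atoms with $B$ are called \emph{cells}. A move is \emph{balanced} if $d_x(Q)=0$ for every cell $Q$.
\end{definition}

In a move both matroids take in the same new elements, but they may give up different parts of $B$. The quantity $\Phi(x;u,0)$ is the gain in weight when the new elements are valued by $u$. It lies in $[-r,r]$ if $u\in[0,1]^E$. For every move and every set $F$,
\begin{equation}\label{eq:slack}
\kappa(F)-d_x(F)=\bigl(\rk_1(F)-x_1(F)\bigr)+\bigl(\rk_2(\overline F)-x_2(\overline F)\bigr)\ \ge\ 0 .
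\end{equation}

\begin{proposition}\label{prop:moves}\mbox{}
\begin{enumerate}
\item[(a)] The moves form an integral polytope. A linear function can be maximized over it in polynomial time, also subject to additional linear equations, and optimal Lagrange multipliers for these equations can be computed.
\item[(b)] If $d$ is supported on $B$, $d(B)=0$, and $d(F)\le\kappa(F)$ for all $F$, then $d$ is the defect of a move.
\item[(c)] If $d_x=0$, then $\val(A\cup A')\ge\val(A)+\Phi(x;w_{A'},0)$ for every set $A'$ of bundles.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The map $x\mapsto(x_1,\mathbf 1-x_2)$ identifies the moves with the common base polytope of $M_1\oplus M_2^*$ and a partition matroid. The latter has a block of rank $1$ for the two copies of each $e\in E$, and a block of rank $r$ for the remaining $2r$ elements. The algorithmic statements follow from the ellipsoid method \cite{GLS}.

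(b) By \eqref{eq:kappa}, $d=x_1-x_2$ with $x_i\in P(M_i)$. These vectors agree on $E$.

(c) The vector $x_1=x_2$ is a convex combination of common bases. Give the elements of $B$ weights $w$ and those of $E$ weights $w_{A'}$. One of these bases has weight at least $w(B)+\Phi(x;w_{A'},0)$. Replacing copies by originals turns it into a common base inside $E$ of at least that $w_{A\cup A'}$-weight.
\end{proof}

\subsection{The splitting lemma}

Suppose that the sets of a family $\cF$ are separators of a matroid. Then adding to the weights a function that is constant on atoms does not change the optimal bases. The next lemma is a robust form of this remark. Its error does not depend on the size of the added function.

\begin{lemma}\label{lem:split}
Let $N$ be a matroid of rank at most $r$ whose ground set is the union of two disjoint bases $X$ and $S$. Let $\cF$ be a family of subsets of the ground set, and put
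\[
s_Y=\sum_{F\in\cF}\bigl(\rk_N(F)-|F\cap Y|\bigr)\quad\text{for }Y\in\{X,S\},\qquad s=s_X+s_S .
\]
Let $z$ be weights for which $S$ is a maximum weight base, and let $\varphi$ be constant on each atom of $\cF$. Then there is $S'\subseteq S$ with $|S\setminus S'|\le4\ell s$ such that every weight vector $y$ that equals $z+\varphi$ on $X$ satisfies
\[
\widehat N(y)-y(X)\ \ge\ \sum_{e\in S'}\max\{0,\ y(e)-z(e)-\varphi(e)\}.
\]
\end{lemma}

\begin{proof}
Let $\pi=\sum_{F\in\cF}\mathbf 1_F$. Let $G_1,G_2,\dots$ be the level sets of $\pi$, in decreasing order of value, and let $C_i=G_1\cup\dots\cup G_i$, with $C_0=\emptyset$. Define
\[
N^\pi=\bigoplus_i\,(N/C_{i-1})|G_i,\qquad
N_Y=\bigoplus_i\,\bigl(N/(C_{i-1}\cup(Y\setminus G_i))\bigr)|G_i\quad\text{for }Y\in\{X,S\}.
\]
The bases of $N^\pi$ are the bases of $N$ of maximum $\pi$-weight.

\begin{claim}\label{cl:quotient}
For every order, $\Gr_\prec(N_Y)$ is obtained from $\Gr_\prec(N^\pi)$ by deleting at most $s_Y$ elements.
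\end{claim}

\begin{proof}
The matroid $N_Y$ is a quotient of $N^\pi$, so it suffices to bound its rank. Write $\sigma(U)=\rk_N(U)-|U\cap Y|\ge0$. The $i$th summand of $N_Y$ has rank
\[
|Y|-\rk_N\bigl(C_{i-1}\cup(Y\setminus C_i)\bigr)\ \ge\ |Y|-\rk_N(C_{i-1})-|Y\setminus C_i|\ =\ |Y\cap G_i|-\sigma(C_{i-1}).
\]
Since $\pi$ is integral, \eqref{eq:layers} gives
\[
\sum_i\sigma(C_{i-1})\le\widehat N(\pi)-\pi(Y)\le\sum_{F\in\cF}\rk_N(F)-\pi(Y)=s_Y .
\]
Hence $N_Y$ has rank at least $|Y|-s_Y$.
\end{proof}

\begin{claim}\label{cl:sum}
Let $t=2\ell+1$. There is a matroid $N^\circ$ of the same rank as $N$ that is a direct sum of matroids on the atoms of $\cF$ and satisfies $|\Gr_\prec(N^\pi)\setminus\Gr_\prec(N^\circ)|\le ts/2$ for every order.
\end{claim}

\begin{proof}
For a matroid $L$ and a set $U$, let $\lambda_L(U)=\rk_L(U)+\rk_L(\overline U)-\rk(L)$. This is the difference between the largest and the smallest value of $|D\cap U|$ over the bases $D$ of $L$. To \emph{split} $L$ along $U$ is to replace it by $(L|U)\oplus(L/U)$. Every base of the new matroid is a base of $L$. So splitting increases no value of $\lambda$, and it makes $\lambda(U)$ zero. Both the old and the new matroid are quotients of $(L|U)\oplus(L|\overline U)$, whose rank is $\rk(L)+\lambda_L(U)$. Therefore splitting replaces at most $\lambda_L(U)$ elements of any greedy base.

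Let $\psi$ be the sum of the indicator vectors of some subfamily of $\cF$. Then $\pi-\psi$ is the sum over the complementary subfamily. For bases $D,D'$ of $N^\pi$ and $Y\in\{X,S\}$,
\[
\psi(D)-\psi(D')=\psi(D)+(\pi-\psi)(D')-\pi(D')\le\sum_{F\in\cF}\rk_N(F)-\pi(Y)=s_Y .
\]
A base of maximum (minimum) $\psi$-weight has the largest (smallest) possible intersection with all the sets $\{\psi\ge k\}$ at once. It follows that
\[
\sum_{k\ge1}\lambda_{N^\pi}(\{\psi\ge k\})\le\min\{s_X,s_S\}\le s/2 .
\]

For a uniformly random subfamily, two elements of different atoms receive equal values of $\psi$ with probability at most $1/2$. There are fewer than $2r^2\le2^t$ pairs of elements. So there are $t$ such functions $\psi_1,\dots,\psi_t$ that together distinguish all atoms. Split $N^\pi$ successively along all the sets $\{\psi_j\ge k\}$. Each of them is a separator of the resulting matroid $N^\circ$, which is therefore a direct sum over the atoms. At most $ts/2$ elements of the greedy base have been replaced.
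\end{proof}

Let $\prec_0$ list the elements by non-increasing $z$, with ties broken in favor of $S$. Then $\Gr_{\prec_0}(N)=S$, so each element of $X$ is spanned in $N$ by the elements of $S$ that precede it. The same holds in $N_S$, because its $i$th summand contracts all of $S\setminus G_i$. Thus $\Gr_{\prec_0}(N_S)\subseteq S$. By the two claims, $\Gr_{\prec_0}(N^\circ)$ misses at most $s_S+ts/2$ elements of $S$.

Let $\prec$ list the elements by non-increasing $z+\varphi$, with ties broken by $\prec_0$. The two orders agree on every atom, so $\Gr_\prec(N^\circ)=\Gr_{\prec_0}(N^\circ)$. Put $S'=S\cap\Gr_\prec(N_X)$. Applying the two claims once more gives
\[
|S\setminus S'|\le s_S+ts+s_X=(2\ell+2)s\le4\ell s .
\]

Now let $y$ equal $z+\varphi$ on $X$. For $\xi\in\R$ put
\[
X_\xi=X\cap\{y>\xi\},\qquad J=\{e\in S':z(e)+\varphi(e)\le\xi<y(e)\}.
\]
In the order $\prec$, all of $X_\xi$ precedes all of $J$. Since $J\subseteq\Gr_\prec(N_X)$, we have $\rk_{N_X}(J\mid X_\xi)=|J|$. By submodularity,
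\begin{align*}
\rk_N(J\mid X_\xi)&=\sum_i\rk_N\bigl(J\cap G_i\mid X_\xi\cup(J\cap C_{i-1})\bigr)\\
&\ge\sum_i\rk_N\bigl(J\cap G_i\mid(X_\xi\cap G_i)\cup C_{i-1}\cup(X\setminus G_i)\bigr)=\rk_{N_X}(J\mid X_\xi).
\end{align*}
So the integrand of \eqref{eq:layers} at $\xi$ is at least $|J|$. Integrating over $\xi$ proves the lemma.
\end{proof}

\section{Main result}\label{sec:main}

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, given an instance of BCB and a rational $\eps\in(0,1]$, finds a set $A$ of bundles with
\[
\val(A)\ge\OPT-\eps r\qquad\text{and}\qquad\pr(A)=O\bigl(\eps^{-27}\log^5r\bigr)\cdot b .
\]
Its running time and number of oracle calls are polynomial in the input size and $1/\eps$.
\end{theorem}

We have not tried to optimize the exponents. The parameters are
\begin{gather*}
\theta=\frac\eps4,\qquad\gamma=\frac{\theta^3}{32},\qquad\Lambda=\frac{512\,\ell}{\theta^2},\qquad\alpha=\frac\gamma4,\\
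\delta=\frac{\gamma}{\Lambda\ell},\qquad\rho=\alpha\delta,\qquad\eta=\frac{\gamma\rho}4,\qquad T=\left\lceil\frac{2\ell}{\eta^2}\right\rceil .
\end{gather*}
Thus $T=O(\theta^{-22}\ell^5)$. We first show how to find one profitable balanced move against arbitrary prices $q$ for the defect.

\begin{lemma}\label{lem:oracle}
Let $A$, $w$ and $B$ be as in Section~\ref{sec:moves}, and let $\cF$ satisfy
\begin{equation}\label{eq:thin}
\sum_{F\in\cF}\kappa(F)\le\gamma r/\Lambda .
\end{equation}
There is a polynomial-time procedure that, given a rational $q\in\R^B$, either fails or returns a set $A'$ of bundles and a balanced move $x$ with
\[
\pr(A')\le4b/\theta^2\qquad\text{and}\qquad\Phi(x;w_{A'},q)\ge\gamma r .
\]
It does not fail if $\OPT\ge w(B)+4\theta r$.
\end{lemma}

\begin{proof}
The procedure has three steps.

\medskip\noindent\emph{Step 1: adjusting the prices.} Maximize $\Phi(x;0,q)$ over balanced moves. If the maximum is at least $\gamma r$, return an optimal vertex and $A'=\emptyset$. Otherwise LP duality gives a vector $m\in\R^B$, constant on cells, such that
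\begin{equation}\label{eq:dual}
\Phi(x;0,q+m)\le\gamma r\qquad\text{for all moves }x .
\end{equation}
Put $q'=q+m+\Lambda\sum_{F\in\cF}\mathbf 1_{F\cap B}$. Then $q'-q$ is constant on cells, so $q$ and $q'$ give the same value of $\Phi$ on balanced moves. For every move, \eqref{eq:dual}, \eqref{eq:slack} and \eqref{eq:thin} give
\begin{equation}\label{eq:qprime}
\Phi(x;0,q')\ \le\ \gamma r+\Lambda\sum_{F\in\cF}d_x(F)\ \le\ 2\gamma r .
\end{equation}

Put $p_1=w+q'$ and $p_2=-q'$ on $B$. Then
\begin{equation}\label{eq:sym}
\Phi(x;u,q')=\sum_{e\in E}u(e)x_1(e)-\sum_{i=1,2}\ \sum_{e\in B}p_i(e)\bigl(1-x_i(e)\bigr).
\end{equation}
For a common independent set $I\subseteq E$ define the cost of inserting it:
\[
f_i(I)=\min\{p_i(X):X\subseteq B,\ (B\setminus X)\cup I\text{ is a base of }M_i\},\qquad f=f_1+f_2 .
\]
We have $f(\emptyset)=0$, and $f(I)=w(B)$ if $I$ is a common base. By \eqref{eq:qprime} and \eqref{eq:sym}, $f(I)\ge-2\gamma r$ for all $I$.

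\medskip\noindent\emph{Step 2: buying greedily.} Start with $I=A'=\emptyset$. As long as possible, find a bundle $a$ and a set $J\subseteq E\setminus I$ such that $I\cup J$ is independent in both matroids and
\begin{equation}\label{eq:step}
w_a(J)-2\theta|J|-\bigl(f(I\cup J)-f(I)\bigr)\ \ge\ \frac{\theta^2r}{2}\cdot\frac{\pr(a)}{b}.
\end{equation}
Add $a$ to $A'$ and $J$ to $I$. For each $a$, the best $J$ is found by linear optimization over the face of the polytope of moves on which $x_1=1$ on $I$. Each set $J$ satisfying \eqref{eq:step} is nonempty, so there are at most $r$ iterations.

The left-hand sides of \eqref{eq:step} add up to at most $w_{A'}(I)-2\theta|I|-f(I)$, which is at most $r+2\gamma r\le2r$. At the end we therefore have
\begin{equation}\label{eq:greedy}
\pr(A')\le4b/\theta^2\qquad\text{and}\qquad w_{A'}(I)-2\theta|I|-f(I)\ge0 .
\end{equation}

\medskip\noindent\emph{Step 3: balancing.} Maximize $\Phi(x;w_{A'},q)$ over balanced moves. If the maximum is at least $\gamma r$, return an optimal vertex and $A'$. Otherwise fail.

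\medskip
Assume from now on that $\OPT\ge w(B)+4\theta r$. Three claims show that Step 3 succeeds.

\begin{claim}\label{cl:prune}
Let $S_0\subseteq E$ be a common independent set, and let $u\in\R^E$ have entries at most $1$. Let $S\subseteq S_0$ maximize $u(S)-f(S)$, and let $X_i$ attain $f_i(S)$. Then $|S|\ge u(S_0)-f(S_0)-2\gamma r$. Moreover, $p_1,p_2$ extend to weights $z_1,z_2$ on $B\cup S$ such that $z_1+z_2\le u$ on $S$ and $(B\setminus X_i)\cup S$ is a base of $M_i|(B\cup S)$ of maximum $z_i$-weight.
\end{claim}

\begin{proof}
The size bound follows from $u(S_0)-f(S_0)\le u(S)-f(S)\le|S|+2\gamma r$. For $e\in S$ put $z_i(e)=f_i(S)-f_i(S-e)$. The choice of $S$ gives $z_1(e)+z_2(e)\le u(e)$.

Consider an exchange in $(B\setminus X_i)\cup S$ that brings in $g\in X_i$ and removes $e$. If $e\in B$, then $p_i(g)\le p_i(e)$ by the choice of $X_i$. If $e\in S$, then $f_i(S-e)\le p_i(X_i-g)=f_i(S)-p_i(g)$, that is, $p_i(g)\le z_i(e)$. So no single exchange increases the weight.
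\end{proof}

\begin{claim}\label{cl:large}
Step 2 ends with $|I|\ge\theta r/8$.
\end{claim}

\begin{proof}
Let $A^*$ be an optimal set of bundles, and let $B^*\subseteq E$ be a common base with $w_{A^*}(B^*)=\OPT$. Apply Claim~\ref{cl:prune} with $S_0=B^*$ and $u=w_{A^*}-3\theta$. Since $f(B^*)=w(B)$, we obtain $S$, $X_i$, $z_i$ with $|S|\ge\theta r-2\gamma r\ge3\theta r/4$.

Suppose that $|I|<\theta r/8$. Order $B\cup S$ by non-increasing $z_i$ so that the greedy base of $M_i|(B\cup S)$ is $D_i=(B\setminus X_i)\cup S$. Now put the elements of $I$ in front. The greedy base becomes $I\cup D_i'$, where $D_i'\subseteq D_i\setminus I$ and $|D_i'|=r-|I|$. Hence $J^*=S\cap D_1'\cap D_2'$ has at least $|S|-2|I|\ge\theta r/2$ elements.

Let $J\subseteq J^*$. If we restrict the new order to $I\cup B\cup J$, the greedy base still contains $I\cup J$. It has maximum weight outside $I$ among the bases in $I\cup B\cup J$ that contain $I$. Comparing it with the best such base that avoids $J$ gives $f_i(I\cup J)-f_i(I)\le z_i(J)$. So $I\cup J$ is independent in both matroids, and
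\[
f(I\cup J)-f(I)\le w_{A^*}(J)-3\theta|J| .
\]
Assign each $e\in J^*$ to a bundle $a\in A^*$ with $w_a(e)=w_{A^*}(e)$. As $\pr(A^*)\le b$, some bundle $a$ receives a set $J$ with $|J|\ge(\theta r/2)\pr(a)/b$. For this pair the left-hand side of \eqref{eq:step} is at least $\theta|J|$. Thus Step 2 has not ended.
\end{proof}

\begin{claim}\label{cl:balance}
The maximum in Step 3 is at least $\gamma r$.
\end{claim}

\begin{proof}
Apply Claim~\ref{cl:prune} with $S_0=I$ and $u=w_{A'}-\theta$. By \eqref{eq:greedy} and Claim~\ref{cl:large}, $u(I)-f(I)\ge\theta|I|\ge\theta^2r/8$. We obtain $S$, $X_i$, $z_i$ with $|S|\ge\theta^2r/16$ and $z_1+z_2\le w_{A'}-\theta$ on $S$.

Let $x$ be the integral move formed by the two bases $(B\setminus X_i)\cup S$. Then $\Phi(x;0,q')=-f(S)\ge-u(S)\ge-r$. By \eqref{eq:qprime},
\begin{equation}\label{eq:cross}
-\sum_{F\in\cF}d_x(F)\le2r/\Lambda .
\end{equation}

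Let $N_i=(M_i|(B\cup S))/(B\setminus X_i)$. Its ground set is the disjoint union of its bases $X_i$ and $S$. For a set $U\subseteq B\cup E$ with trace $U'=U\cap(X_i\cup S)$, we have $\rk_{N_i}(U')\le\rk_i(U)-|U\cap(B\setminus X_i)|$. Hence
\[
\rk_{N_i}(U')-|U'\cap X_i|\le\rk_i(U)-|U\cap B|,\qquad
\rk_{N_i}(U')-|U'\cap S|\le\rk_i(U)-x_i(U).
\]
In $N_1$ take the traces of the sets $F\in\cF$, and in $N_2$ take the traces of their complements. Let $s_1,s_2$ be the corresponding values of $s$ in Lemma~\ref{lem:split}. We use \eqref{eq:slack} for the move $(\mathbf 1_B,\mathbf 1_B)$ and for $x$, and then \eqref{eq:thin} and \eqref{eq:cross}. This gives
\[
s_1+s_2\le\sum_{F\in\cF}\bigl(2\kappa(F)-d_x(F)\bigr)\le4r/\Lambda .
\]

Step 3 maximizes $\Phi(\cdot\,;w_{A'},q')$, written as in \eqref{eq:sym}, over $P(M_1)\times P(M_2)$, subject to agreement on $E$ and balance on the cells. Take optimal multipliers for these equations: $v\in\R^E$, and $\varphi\in\R^B$ constant on cells. By LP duality the maximum equals
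\[
\sum_{i=1,2}\bigl(\widehat{M_i}(y_i)-y_i(B)\bigr),\quad\text{where }\
y_1=\begin{cases}p_1+\varphi&\text{on }B,\\ w_{A'}+v&\text{on }E,\end{cases}\quad
y_2=\begin{cases}p_2-\varphi&\text{on }B,\\ -v&\text{on }E.\end{cases}
\]
A base of $N_i$ together with $B\setminus X_i$ is a base of $M_i$. So the $i$th term is at least $\widehat{N_i}(y_i)-y_i(X_i)$.

Extend $\varphi$ to a function on $B\cup E$ that is constant on the atoms of $\cF$. Apply Lemma~\ref{lem:split} to $(N_1,z_1,\varphi)$ and to $(N_2,z_2,-\varphi)$, obtaining sets $S_1',S_2'\subseteq S$. Their intersection $S'$ satisfies
\[
|S'|\ge|S|-4\ell(s_1+s_2)\ge\frac{\theta^2r}{16}-\frac{16\ell r}{\Lambda}=\frac{\theta^2r}{32}.
\]
The maximum in Step 3 is therefore at least
\[
\sum_{e\in S'}\bigl[(y_1-z_1-\varphi)(e)+(y_2-z_2+\varphi)(e)\bigr]=\sum_{e\in S'}(w_{A'}-z_1-z_2)(e)\ge\theta|S'|\ge\gamma r .\qedhere
\]
\end{proof}

This completes the proof of Lemma~\ref{lem:oracle}.
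\end{proof}

\begin{figure}[ht]
\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}\small
\textbf{BUNDLES}\\[2pt]
\textbf{INPUT:} An instance of BCB and $\eps\in(0,1]$.
\begin{enumerate}\setlength{\itemsep}{1pt}
\item Set $A:=\emptyset$.
\item (New round.) Compute $w$ and $B$ for $A$ as in Section~\ref{sec:moves}. Set $\cF:=\emptyset$.
\item Run multiplicative weights for $T$ steps, with parameter $\eta$ and the $2r$ experts $\pm\mathbf 1_e$, $e\in B$. In step $t$:
\begin{itemize}
\item let $q^t$ be $r/\rho$ times the mean of the current distribution on experts;
\item call Lemma~\ref{lem:oracle} with $q^t$; if it fails, \textbf{OUTPUT} $A$ and halt;
\item otherwise let $A^t,x^t$ be its answer, and give expert $g$ the cost $\langle g,d_{x^t}\rangle$.
\end{itemize}
\item Set $x:=\frac1T\sum_tx^t$ and $A':=\bigcup_tA^t$. Find $F$ minimizing $\alpha\kappa(F)+d_x(F)$.
\item If the minimum is negative, add $F$ to $\cF$, discard $A'$, and go to line 3.\\ Otherwise set $A:=A\cup A'$ and go to line 2.
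\end{enumerate}
\end{minipage}}
\end{center}
\caption{The algorithm for Bundled Common Base.}\label{fig:alg}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithm is shown in Figure~\ref{fig:alg}. Condition \eqref{eq:thin} holds at the start of a round, and Claim~\ref{cl:cuts} shows that it is preserved.

\begin{claim}\label{cl:mwu}
The move $x$ in line 4 is balanced, and it satisfies $\Phi(x;w_{A'},0)\ge\gamma r/2$ and $\|d_x\|_\infty\le\rho$.
\end{claim}

\begin{proof}
An average of balanced moves is balanced. The best expert has average cost $-\|d_x\|_\infty$. Since $\ln(2r)\le2\ell$, the algorithm's average cost exceeds this by at most $2\eta$. Therefore
\[
\gamma r\le\frac1T\sum_t\Phi(x^t;w_{A^t},q^t)\le\Phi(x;w_{A'},0)-\frac r\rho\|d_x\|_\infty+\frac{\gamma r}2 .
\]
Both bounds follow, the second because $\Phi(x;w_{A'},0)\le r$.
\end{proof}

\begin{claim}\label{cl:cuts}
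In each round fewer than $r$ sets are added to $\cF$, and \eqref{eq:thin} holds throughout.
\end{claim}

\begin{proof}
Suppose that $F$ is added. For each current cell $Q$ we have $d_x(Q\cap F)=-d_x(Q\setminus F)$. By Claim~\ref{cl:mwu},
\[
0\le\kappa(F)<-\frac{d_x(F)}\alpha\le\delta\sum_Q\min\{|Q\cap F|,\ |Q\setminus F|\}.
\]
In particular $F$ divides some cell, which can happen fewer than $r$ times. Charge $\delta$ to each element on the smaller side of a divided cell. The cell of a charged element shrinks by a factor of at least $2$, so no element is charged more than $\ell$ times. Hence $\sum_{F\in\cF}\kappa(F)\le\delta\ell r=\gamma r/\Lambda$.
\end{proof}

\begin{claim}\label{cl:progress}
Each completed round increases $\val(A)$ by at least $\gamma r/8$.
\end{claim}

\begin{proof}
At the end of the round, $-d_x(F)/\alpha\le\kappa(F)$ for all $F$. By Proposition~\ref{prop:moves}(b), there is a move $x'$ with defect $-d_x/\alpha$. The move $x''=(x+\alpha x')/(1+\alpha)$ has defect $0$, and
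\[
\Phi(x'';w_{A'},0)\ge\frac{\gamma r/2-\alpha r}{1+\alpha}\ge\frac{\gamma r}8 .
\]
Now apply Proposition~\ref{prop:moves}(c).
\end{proof}

Since $0\le\val(A)\le r$, at most $8/\gamma$ rounds are completed. So the algorithm halts, and then $\val(A)>\OPT-4\theta r=\OPT-\eps r$ by Lemma~\ref{lem:oracle}. The total price is at most
\[
\frac8\gamma\cdot T\cdot\frac{4b}{\theta^2}=O(\theta^{-27}\ell^5)\,b .
\]
Line 4 is a submodular function minimization. The moves $x^t$ are vertices of polytopes that do not depend on $q^t$, so all numbers have polynomial length. The running time is thus polynomial.
\end{proof}

\section{Applications: Minimum Entropy Common Base, Labeled Common Base}\label{sec:apps}

\begin{theorem}\label{thm:mecb}
MECB has a deterministic polynomial-time algorithm with additive error at most $32\log\log r+O(1)$.
\end{theorem}

\begin{proof}
For each color $c$ and each $k\in\{0,\dots,\ell\}$, create a bundle $(c,k)$ of price $2^k$. It has weight $k/\ell$ on the elements of color $c$ and weight $0$ elsewhere. Take $b=r$ and $\eps=1/\ell$. If $B^*$ has minimum entropy, Lemma~\ref{lem:levels}(b) gives $\ell\cdot\OPT\ge r(\log r-\Ent(B^*)-1)$.

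Theorem~\ref{thm:main} yields a set $A$ with $\pr(A)=O(\ell^{32})\,r$. Let $h_c$ be the largest $k$ with $(c,k)\in A$, or $0$ if there is none. Output a common base $B$ maximizing $h(B)$. Then
\[
h(B)=\ell\cdot\val(A)\ge r(\log r-\Ent(B^*)-2),\qquad Z_h(B)\le r+\pr(A).
\]
By Lemma~\ref{lem:levels}(a), $\Ent(B)\le\Ent(B^*)+2+\log(1+\pr(A)/r)$.
\end{proof}

Theorems~\ref{thm:hard} and~\ref{thm:mecb} show that, unless $\mathrm{P}=\mathrm{NP}$, the best additive error achievable for MECB in deterministic polynomial time is $\Theta(\log\log r)$.

Taking one bundle of price $1$ for each color, with its indicator vector as weight, gives a result for the labeled problems of \cite{Mon05} when some outliers are allowed.

\begin{corollary}
Suppose that some common base has all but $t$ of its elements in $k$ color classes. Given $k$ and $\eps\in(0,1]$, one can find a common base with all but $t+\eps r$ of its elements in $O(k\,\eps^{-27}\log^5r)$ color classes, in time polynomial in the input size and $1/\eps$.
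\end{corollary}

\section{The sharp bound for bipartite perfect matchings}\label{sec:matching}

\begin{theorem}\label{thm:mepm}
MEPM has a randomized polynomial-time algorithm that always returns a perfect matching and has expected additive error at most $\log\log r+O(1)$.
\end{theorem}

By Theorem~\ref{thm:hard} and Markov's inequality, the leading constant cannot be lowered unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

We need the matrix Bernstein inequality \cite[Theorem 6.1.1]{Tro}. Let $R=\sum_aR_a$ be a sum of independent complex $r\times r$ random matrices with $\E R_a=0$ and $\|R_a\|\le L$. If $\|\sum_a\E R_aR_a^*\|\le\nu$ and $\|\sum_a\E R_a^*R_a\|\le\nu$, then
\begin{equation}\label{eq:bernstein}
\E\|R\|\le\sqrt{2\nu\ln(2r)}+\tfrac13L\ln(2r).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:mepm}]
Let $a$ range over the pairs $(c,k)$ with $c\in C$ and $0\le k\le\ell$, and write $k_a=k$. Let $E_v$ be the set of edges at vertex $v$. Solve the following linear program, whose variables are $z_a\ge0$ and $x^a(e)\ge0$ for the edges $e$ that have the color of $a$:
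\[
\max\sum_ak_a\,x^a(E)\quad\text{s.t.}\quad
\sum_ax^a(E_v)=1\ \ \forall v,\qquad x^a(E_v)\le z_a\ \ \forall a,v,\qquad\sum_a2^{k_a}z_a\le r .
\]
If $B^*$ is an optimal matching, the value $\mathrm{LP}$ of this program is at least $r(\log r-\Ent(B^*)-1)$, by Lemma~\ref{lem:levels}(b). Discard the pairs with $z_a=0$.

The rounding has stages $t=0,\dots,\ell$. Put $T_t=4^t(\ell+1)$. In stage $t$, select each pair $a$ independently with probability $\min\{1,T_tz_a\}$. Let $h_c$ be the maximum of $0$ and of all numbers $k-3t$ such that $(c,k)$ is selected in stage $t$. Output a perfect matching $B$ maximizing $h(B)$. We have
\begin{equation}\label{eq:Z}
\E\,Z_h(B)\le r+\sum_t\sum_aT_tz_a2^{k_a-3t}\le(2\ell+3)\,r .
\end{equation}

By Egerv\'ary's theorem there are integers $y_v$ with $\sum_vy_v=h(B)$ and $y_u+y_v\ge h_{\chi(e)}$ for each edge $e=uv$. For an edge $e=uv$ of the color of $a$, call $k_a-y_u-y_v$ the \emph{shortfall} of $(a,e)$. It is an integer, at most $\ell$. Let $\mu_j$ be the sum of $x^a(e)$ over all $(a,e)$ with shortfall $j$. Since $\sum_ax^a$ is a fractional perfect matching,
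\begin{equation}\label{eq:short}
\mathrm{LP}-h(B)=\sum_a\sum_{e=uv}x^a(e)\,(k_a-y_u-y_v)\le\sum_{j=1}^{\ell}j\mu_j .
\end{equation}

\begin{claim}
If $1\le j\le\ell$ and $t=\lfloor(j-1)/3\rfloor$, then $\E\mu_j\le2^{1-t}r$.
\end{claim}

\begin{proof}
Let $\xi_a$ indicate that $a$ is selected in stage $t$, and let $p_a=\E\xi_a$. If $\xi_a=1$, all shortfalls of $a$ are at most $3t<j$. Therefore
\[
\mu_j=\sum_a\Bigl(1-\frac{\xi_a}{p_a}\Bigr)\sum_{e=uv}x^a(e)\,\mathbf 1[k_a-y_u-y_v=j].
\]
Let $X^a$ be the $r\times r$ matrix whose $(u,v)$ entry is the sum of $x^a(e)$ over the edges joining $u$ and $v$. For $\omega$ on the complex unit circle put
\[
R(\omega)=\sum_a\Bigl(1-\frac{\xi_a}{p_a}\Bigr)\omega^{k_a}X^a .
\]
With the uniform probability measure on the circle, $\int\omega^n\,d\omega=\mathbf 1[n=0]$ for integers $n$. Hence
\[
\mu_j=\int\omega^{-j}\sum_{u,v}\omega^{-y_u}R(\omega)_{uv}\,\omega^{-y_v}\,d\omega\ \le\ r\int\|R(\omega)\|\,d\omega .
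\]
The last expression no longer involves $y$.

Fix $\omega$. The summands of $R(\omega)$ are independent and centered, and those with $p_a=1$ vanish. The matrix $X^a$ is nonnegative with row and column sums at most $z_a$, so $\|X^a\|\le z_a$. Each remaining summand thus has norm at most $z_a/p_a=1/T_t$. The first variance matrix in \eqref{eq:bernstein} is dominated by $\sum_aX^a(X^a)^{\mathsf T}/(T_tz_a)$. This is a symmetric nonnegative matrix with row sums at most $1/T_t$, because $(X^a)^{\mathsf T}\mathbf 1\le z_a\mathbf 1$ and $\sum_aX^a\mathbf 1=\mathbf 1$. The second is treated in the same way. So \eqref{eq:bernstein} applies with $L=\nu=1/T_t$. As $\ln(2r)\le\ell+1$, it gives $\E\|R(\omega)\|\le\sqrt2\cdot2^{-t}+4^{-t}/3\le2^{1-t}$.
\end{proof}

By \eqref{eq:short} and the claim, $\mathrm{LP}-\E\,h(B)\le r\sum_{t\ge0}(9t+6)2^{1-t}=60r$. Lemma~\ref{lem:levels}(a), Jensen's inequality and \eqref{eq:Z} now give
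\[
\E\Ent(B)\le\Ent(B^*)+\log(2\ell+3)+61 .\qedhere
\]
\end{proof}

\section{Application to Cooperative Games}\label{sec:games}

Regard the colors as players, each owning the elements of that color. A common base $B$ is then a way of completing a joint project, such as an assignment or a spanning tree with quotas. Player $c$ bears the share $n_c(B)/r$ of its cost. Following \cite{BI}, we measure worst-case fairness against a baseline distribution $q$ by the largest value of the divergence
\[
D(B\,\|\,q)=\sum_{c:\,n_c(B)>0}\frac{n_c(B)}r\log\frac{n_c(B)}{r\,q_c}.
\]

\begin{corollary}
Given an instance of MECB and a rational distribution $q$ on the colors with smallest entry $q_{\min}>0$, one can find in deterministic polynomial time a common base whose divergence from $q$ is within $32\log\log(r/q_{\min})+O(1)$ of the maximum.
\end{corollary}

\begin{proof}
Let $g_c=\lfloor\log(1/q_c)\rfloor$ and $W=\ell+\max_cg_c$. Use the bundles of Theorem~\ref{thm:mecb}, but give $(c,k)$ the weight $(k+g_c)/W$ on color $c$, and take $\eps=1/W$. Then $\pr(A)=O(W^{32})\,r$. Define $h$ as before, and let $B$ maximize $h(B)+g(B)$. For any common base $B^*$, Lemma~\ref{lem:levels}(b) and Theorem~\ref{thm:main} give
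\[
h(B)+g(B)\ge W\cdot\val(A)\ge r\bigl(D(B^*\|q)+\log r-3\bigr).
\]
By Lemma~\ref{lem:levels}(a),
\[
D(B\|q)\ge\frac{g(B)}r-\Ent(B)\ge D(B^*\|q)-3-\log\Bigl(1+\frac{\pr(A)}r\Bigr).\qedhere
\]
\end{proof}

\section{Conclusions}

Unless $\mathrm{P}=\mathrm{NP}$, the constant additive errors known for set cover and spanning trees do not extend to two matroids, where the right order is $\log\log r$. For bipartite perfect matchings the leading constant is $1$, if randomization is allowed and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For general matroids we have only placed it between $1$ and $32$, and we do not know whether they are harder than matchings.

It also remains open to find the right dependence on $\eps$ and $\log r$ in Theorem~\ref{thm:main}, and to extend the upper bounds to perfect matchings in nonbipartite graphs.

\section*{Appendix: Proof of Theorem~\ref{thm:hard}}

A \emph{Label Cover} instance consists of a bipartite multigraph with sides $U,V$, an alphabet $\Sigma$, and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge $e=uv$, where $u\in U$ and $v\in V$. A labeling of the vertices satisfies $e$ if $\pi_e$ maps the label of $u$ to the label of $v$. Dinur and Steurer \cite[Corollary 1.4]{DS} proved that, for instances of size $n$ with $|\Sigma|\le n$, it is NP-hard to distinguish between the following cases:
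\begin{itemize}
\item YES: some labeling satisfies all edges;
\item NO: every labeling satisfies at most a fraction $1/\log^3n$ of the edges.
\end{itemize}
We may assume that there are no isolated vertices, and we identify $\Sigma$ with the cyclic group $\Z_{|\Sigma|}$.

Fix $\eps\in(0,1/3)$. It suffices to prove hardness of error $(1-3\eps)\log\log r$. Put $m=\lceil2/\eps\rceil$ and $k=\lceil m/\eps\rceil$, and let $D$ be the largest power of $2$ not exceeding $\log n$. Let $\mathcal H$ be an $m$-wise independent family of functions $\Sigma\to\{1,\dots,D\}$ of size $n^{O(m)}$. The usual construction by polynomials of degree less than $m$ over a binary field provides one.

A \emph{test} consists of a vertex $v\in V$, edges $e_j=u_jv$ for $j\in\Z_k$ (not necessarily distinct), and a function $H\in\mathcal H$. We take $\lceil n^k/\deg(v)^{k-1}\rceil$ copies of each test at $v$. In a uniformly random test, the probability of $v$ is at most twice its probability under the distribution proportional to degree. Given $v$, the edges $e_j$ and the function $H$ are uniform and independent.

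For each test we build a bipartite graph whose two sides are copies of $\Z_k^D\times\Sigma$. Take a left vertex $(x,s)$ and an index $i\in\{1,\dots,D\}$, and let $j=x_i$. For every label $\sigma$ such that $\pi_{e_j}(\sigma)$ is defined and $H(\pi_{e_j}(\sigma))=i$, we add an edge
\[
\text{from }(x,s)\text{ to the right vertex }(x+\mathbf 1_i,\ s+\sigma),\quad\text{with color }(u_j,\sigma).
\]
We say that this edge has \emph{direction} $i$ and \emph{phase} $j$. The instance of MEPM is the disjoint union of these graphs, and it is simple. Since $k^D\le n^{\log k}$, it has polynomial size. In particular $\log\log r\le\log D+O(1)$.

\begin{claim}\label{cl:phase}
In every perfect matching, for each test and each direction, all $k$ phases occur equally often.
\end{claim}

\begin{proof}
Within a test the matching is a permutation of $\Z_k^D\times\Sigma$. It moves as many points out of the set $\{x_i=j\}$ as into it. The former use the edges of direction $i$ and phase $j$. The latter use the edges of direction $i$ and phase $j-1$.
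\end{proof}

Choose a uniformly random edge of a perfect matching $B$, and let $(u,\sigma)$ be its color. Its test is uniform. By Claim~\ref{cl:phase}, its phase is uniform and independent of the pair (test, direction). So the distribution of $u$ does not depend on $B$. If $E_0$ is the entropy of this distribution, then
\[
\Ent(B)=E_0+\E\log\frac1{\Pr[\sigma\mid u]} .
\]

\noindent\emph{The YES case.} Fix a labeling that satisfies all edges. In each test use only the direction $H(\text{label of }v)$, and in phase $j$ use the label of $u_j$. These edges exist and form a perfect matching. In it $u$ determines $\sigma$, so its entropy is $E_0$.

\medskip\noindent\emph{The NO case.} Let $B$ be any perfect matching, and let $L=D^{1-\eps}$. Let $\Sigma_u$ be the set of labels $\sigma$ with $\Pr[\sigma\mid u]\ge1/L$, so that $|\Sigma_u|\le L$. For a test, put $P_j=\pi_{e_j}(\Sigma_{u_j})$. Call the test \emph{good} if the sets $P_j$ are pairwise disjoint and $H$ takes no value $m$ times on their union.

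\begin{claim}
A random test is good with probability $1-o(1)$ as $n\to\infty$.
\end{claim}

\begin{proof}
Choose $v$ with probability proportional to its degree, and then two independent uniform edges $uv$ and $u'v$. Let $p$ be the probability that the projections of $\Sigma_u$ and $\Sigma_{u'}$ along these edges intersect. Label each $u\in U$ by a random element of $\Sigma_u$. Independently, label each $v\in V$ by projecting a random element of $\Sigma_{u'}$ along a random edge $u'v$. Where these rules are undefined, use any label. The expected fraction of satisfied edges is at least $p/L^2$. Hence $p\le L^2/\log^3n\le1/\log n$. So the sets $P_j$ of a random test fail to be disjoint with probability at most $k^2/\log n$.

The union of the $P_j$ has at most $kL$ elements and is independent of $H$. The probability that some $m$ of them have the same image is at most $(kL)^mD^{1-m}=k^mD^{1-\eps m}\le k^m/D$.
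\end{proof}

In a good test, each direction has fewer than $m$ phases $j$ that contain an edge with label in $\Sigma_{u_j}$. By Claim~\ref{cl:phase}, a random edge of $B$ therefore satisfies $\Pr[\sigma\in\Sigma_u]\le m/k+o(1)\le\eps+o(1)$. For large $n$ it follows that
\[
\Ent(B)-E_0\ge(1-\eps-o(1))\log L>(1-3\eps)\log\log r+1 .
\]

Suppose now that an algorithm achieves error $(1-3\eps)\log\log r$. If the graph has no perfect matching, we answer NO. Otherwise we run the algorithm and estimate $\Ent(B)-E_0$ to within $1/3$. This distinguishes the two cases.\qed

\end{document}
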